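# Estimating Demands in Closed Product-Form Networks without the Normalizing Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood estimation of service demands from queue-length samples is expensive in closed multiclass networks, because the likelihood contains the normalizing constant. We ask how much accuracy is lost if this constant is never computed. We consider product-form networks of single-server and infinite server nodes, with positive demands, observed through independent equilibrium samples. We first note that the ratio of two demands of a class equals a ratio of two second moments of the queue-lengths, which gives an explicit consistent estimator. We then prove that its asymptotic variance is less than ten times that of exact maximum likelihood, for all demands and any number of nodes, classes and jobs. The same factor holds for each individual demand when the total demand of its class is known. The proof also determines the Cramér–Rao bound for these quantities, up to a universal factor, from mean queue-lengths alone. Lastly, we give a finite-sample error bound and show that, for this estimator, the factor ten cannot be lowered below two.

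## 1. Introduction

A queueing model of a running system is useful only once its service demands have been estimated. Queue-length samples are a convenient input for this task, since they can be collected without tracing individual requests. In a closed product-form network [4] their likelihood is explicit, except for the normalizing constant $G$ of the state probabilities.

This constant is the main obstacle to inference. Casale [9] shows that exact algorithms for $G$ are too slow for use inside a likelihood maximization, and develops an integral form over the simplex and a logistic expansion to approximate it. He also tests the option of deleting $G$ from the likelihood, which gives errors between 38% and 97% on his motivating example. This leaves a question that, to our knowledge, has not been raised: *how much statistical accuracy does the normalizing constant actually buy?* Estimators that avoid it are easy to construct, but their loss against maximum likelihood can grow without bound with the population.

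Our main result is that, for the demands of any one class, the normalizing constant buys at most a constant factor. Let $n_{kr}$ be the number of class-$r$ jobs at node $k$, and let $n_k$ be the total number of jobs there. For single-server nodes $k$ and $l$, estimate the demand ratio $\theta_{kr}/\theta_{lr}$ by

$$
\frac{\text{sample mean of } n_{kr}(1+n_l)}{\text{sample mean of } n_{lr}(1+n_k)} .
$$

We prove that under independent equilibrium sampling the asymptotic variance of this estimator is less than ten times that of the exact maximum likelihood estimator (MLE). This holds in every network of single-server and infinite server nodes with positive demands. No assumption is made on load, bottlenecks or model size. The estimator reads four counters at two nodes, whereas the MLE uses the state of the whole network.

The guarantee extends to smooth scale-free functions of the demands of one class, with all other demands unknown. We make no efficiency claim for functions that combine demands of different classes.

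Section 2 gives the model and reviews related work. Section 3 derives the estimator and its exact asymptotic variance. Section 4 proves the comparison with maximum likelihood, and Section 5 examines its tightness. Section 6 concludes. Two technical lemmas are proved in the Appendix.

## 2. Background

### 2.1 Notation

The network has $M\ge2$ nodes and $R$ classes, with $N_r\ge1$ jobs in class $r$ and $N=\sum_rN_r$. The first $K\ge1$ nodes are single-server queues and the others are infinite servers. All demands $\theta_{kr}$ are positive and unknown. Set $\delta_k=1$ for $k\le K$ and $\delta_k=0$ otherwise, and define

$$z_k=1+\delta_kn_k .$$

On the states with $\sum_kn_{kr}=N_r$ for all $r$, the equilibrium distribution is [4]

$$
\pi(\mathbf n)=\frac{w(\mathbf n)}{G},\qquad w(\mathbf n)=\prod_{i=1}^Kn_i!\prod_{k=1}^M\prod_{r=1}^R\frac{\theta_{kr}^{n_{kr}}}{n_{kr}!}. \tag{1}
$$

We write $Q_{kr}=\mathbb E n_{kr}$ and $Q_k=\mathbb E n_k$. The data are $L$ independent samples from $\pi$, as in the likelihood used in [9]. A bar denotes a sample mean. The *asymptotic variance* of an estimator is the variance of the normal limit of $\sqrt L$ times its error, as $L\to\infty$ with the network fixed.

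Rescaling all the demands of a class leaves (1) unchanged, so the data identify exactly the ratios within each class. A *contrast* is a nonzero vector $\mathbf c\in\mathbb R^M$ with $\sum_kc_k=0$. For a class $r$ it defines the identifiable parameter

$$\eta(\mathbf c)=\sum_kc_k\log\theta_{kr}.$$

Distribution (1) is a finite exponential family in the logarithms of the demands. It is minimal once one demand per class is fixed, and its Fisher information is the covariance matrix of the queue-lengths. The asymptotic variance of the MLE of $\eta(\mathbf c)$ is therefore the Cramér–Rao bound

$$
V^*(\mathbf c)=\sup_f\frac{\big(\sum_kc_kf_{kr}\big)^2}{\operatorname{Var}f}, \tag{2}
$$

where $f=f_0+\sum_{k,s}f_{ks}n_{ks}$ ranges over the nonconstant affine statistics. No regular estimator has a smaller asymptotic variance [20, Ch. 4 and 8].

### 2.2 Estimation methods: state-of-the-art

#### 2.2.1 Likelihood methods

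Wang, Casale and Sutton [22] estimate demands by Gibbs sampling, with an approximation of $G$. Casale [9] maximizes the likelihood with $G$ replaced by a cubature rule or by the logistic expansion. At a fixed population, an error in the gradient of $\log G$ gives a bias that more samples do not remove.

#### 2.2.2 Explicit formulas

The QMLE method of Wang, Casale, Kattepur and Nambiar [21] characterizes the MLE through mean queue-lengths, and derives confidence intervals and an explicit approximation. The latter inverts the Bard–Schweitzer equations [19], taking $\theta_{kr}$ proportional to $Q_{kr}/(1+Q_k-Q_{kr}/N_r)$ at single-server nodes. An exact alternative is the utilization law, by which $\mathbb E[n_{kr}/n_k]$ is proportional to $\theta_{kr}$ at such nodes, with $0/0=0$.

#### 2.2.3 General methods for unnormalized models

Pseudo-likelihood [6], score matching [11], time-invariance estimating equations [1] and Stein's method of moments [10] all avoid normalizing constants. The estimator studied here belongs to the last two families, and its form recalls the Mantel–Haenszel estimator [13].

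The efficiency of these methods depends on the model. Koehler, Heckett and Risteski [12] bound the covariance of score matching in terms of a Poincaré constant, the size of the parameter and the smoothness of the statistics. Pabbaraju et al. [17] obtain bounds polynomial in the dimension for polynomial exponential families. Nagai and Yano [16] express the loss through the part of the estimating function that lies outside the span of the scores. We know of no earlier result that bounds the loss for (1) independently of the network.

### 2.3 Motivating example: two queues and one class

Let $M=K=2$ and $R=1$, with demands $(\theta_1,\theta_2)$.

*Logistic expansion.* Take $N=1$ and demands $(1,t)$, so that $\log G=\log(1+t)$. With its perturbation parameter set to zero, the expansion of [9] is proportional to $A^{-1/2}\max_u u(1-u)(1-u+tu)$, with Hessian $A=\frac23(1-t/2)+O(t^2)$. Its logarithm has derivative $\frac12+\frac14=\frac34$ at $t=0$, instead of $1$. For small $t$ the true demands thus fail to solve the limiting likelihood equation.

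*Bard–Schweitzer inversion.* Take $N=2$ and demands $(2,1)$. Then $(Q_1,Q_2)=(10/7,4/7)$, and the estimated ratio converges to $15/8$ instead of $2$.

*Utilization law.* Take equal demands, so that $n_1$ is uniform on $\{0,\dots,N\}$. For $\log(\theta_1/\theta_2)$ we have $V^*=12/(N(N+2))$. The logarithm of the ratio of sampled utilizations has asymptotic variance $2(N+1)/N^2$, which exceeds $NV^*/6$.

**Table 1.** Estimators of a demand ratio.

| Method | Uses $G$ | Always consistent | Worst variance ratio to the MLE |
|---|---|---|---|
| Exact MLE | exactly | yes | 1 |
| Logistic expansion | approximately | no | – |
| Bard–Schweitzer inversion | no | no | – |
| Utilization law | no | yes | unbounded |
| This paper | no | yes | between 2 and $4+4\sqrt2$ |

## 3. Exact results

From now on we fix a class $r$ and write $m=N_r$, $a_k=n_{kr}$ and $\theta_k=\theta_{kr}$. The state $\mathbf n+\mathbf e_k$ has one more class-$r$ job at node $k$.

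### 3.1 Integral form

We use the integral form of McKenna and Mitra [15], from which the simplex integral of [9] is derived, but keep the state alongside the integration variables. Let $\mathbf y$ range over $\Omega=(0,\infty)^K$, put $y_k=1$ for $k>K$, and let $|\mathbf y|=y_1+\dots+y_K$. Define

$$
\langle F\rangle_j=\sum_{\mathbf n}\int_\Omega F(\mathbf n,\mathbf y)\,e^{-|\mathbf y|}\prod_{k,s}\frac{(\theta_{ks}y_k)^{n_{ks}}}{n_{ks}!}\,d\mathbf y .
$$

The sum is over states with $j$ jobs in class $r$ and $N_s$ jobs in each class $s\ne r$. We set $\langle F\rangle_j=0$ for $j<0$.

After normalization this is a joint law of $(\mathbf n,\mathbf y)$. Integrating out $\mathbf y$ gives the weight $w(\mathbf n)$, so $\langle F(\mathbf n)\rangle_m=G\,\mathbb EF$. Given $\mathbf n$, the variables $y_1,\dots,y_K$ are independent and gamma distributed, and for all $k\le M$

$$
\mathbb E[y_k\mid\mathbf n]=z_k,\qquad\operatorname{Var}(y_k\mid\mathbf n)=\delta_kz_k. \tag{3}
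$$

Let $\lambda_s=\sum_k\theta_{ks}y_k$, $\lambda=\lambda_r$ and $P=\prod_{s\ne r}\lambda_s^{N_s}/N_s!$. By the multinomial theorem,

$$
\langle F(\mathbf y)\rangle_j=\int_\Omega F\,\frac{\lambda^j}{j!}\,Pe^{-|\mathbf y|}\,d\mathbf y,\qquad
\mathbb E[n_{ks}\mid\mathbf y]=\frac{N_s\theta_{ks}y_k}{\lambda_s}\quad(s\ne r). \tag{4}
$$

Lastly, shifting the summation index gives

$$
\langle a_kF(\mathbf n,\mathbf y)\rangle_j=\theta_k\langle y_kF(\mathbf n+\mathbf e_k,\mathbf y)\rangle_{j-1}. \tag{5}
$$

If $F$ depends only on $\mathbf n$, then by (3) the factor $y_k$ in (5) may be replaced by $z_k$.

### 3.2 Explicit estimator

**Proposition 1.** *For all nodes $k\ne l$, $\ \theta_k/\theta_l=\mathbb E[a_kz_l]/\mathbb E[a_lz_k]$.*

*Proof.* By (3) and (5),

$$
G\,\mathbb E[a_kz_l]=\langle a_ky_l\rangle_m=\theta_k\langle y_ky_l\rangle_{m-1}, \tag{6}
$$

and the last bracket is symmetric in $k$ and $l$. ∎

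Moment formulas such as (6) are classical [15]. Our interest is in the statistical quality of the resulting estimator

$$
\hat\rho_{kl}=\overline{a_kz_l}\big/\overline{a_lz_k},\qquad\hat\rho_{kk}=1 .
$$

It converges almost surely to $\rho_{kl}=\theta_k/\theta_l$. The probability that one of these sample means vanishes tends to zero, so that event does not affect asymptotic variances.

To estimate a general contrast we combine ratios. Let $\gamma$ be an antisymmetric $M\times M$ matrix with row sums $\sum_l\gamma_{kl}=c_k$. Then

$$\hat\eta_\gamma=\sum_{k<l}\gamma_{kl}\log\hat\rho_{kl}$$

is consistent for $\eta(\mathbf c)$. By the delta method its asymptotic variance is $V_\gamma=\mathbb E\psi^2$, where

$$
\psi=\sum_{k\ne l}\gamma_{kl}\frac{a_kz_l}{\mathbb E[a_kz_l]}
$$

has mean zero. By (6) we can write

$$
\psi=\sum_ka_kH_k,\qquad H_k=\sum_lb_{kl}\theta_lz_l,\qquad b_{kl}=\frac{G\,\gamma_{kl}}{\theta_k\theta_l\langle y_ky_l\rangle_{m-1}}. \tag{7}
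$$

### 3.3 Variance formula

Let $o_k=z_k-\delta_ka_k$. At a single-server node this is one plus the number of jobs of the *other* classes.

**Proposition 2.** *We have $V_\gamma\ge V^*(\mathbf c)$, and*

$$
G\,V_\gamma=\sum_k\theta_k\langle o_kH_k^2\rangle_{m-1}-\sum_{k,l}\delta_k\delta_l\,\theta_k\theta_l^2\,b_{kl}^2\,\langle a_kz_l\rangle_{m-1}. \tag{8}
$$

*Proof.* The matrix $b$ is antisymmetric. Hence $H_k$ does not depend on the state of node $k$, and $\sum_k\theta_kz_kH_k=0$ identically. For any $F(\mathbf n)$, (5) then gives

$$
\langle\psi F\rangle_m=\sum_k\theta_k\big\langle z_kH_k\,\big(F(\mathbf n+\mathbf e_k)-F(\mathbf n)\big)\big\rangle_{m-1}. \tag{9}
$$

By (3) and (7), $\theta_k\langle z_kH_k\rangle_{m-1}=Gc_k$. Thus $\mathbb E[\psi f]=\sum_kc_kf_{kr}$ for every affine statistic $f$. The Cauchy–Schwarz inequality and (2) give the first claim.

Now take $F=\psi$ in (9). Since $\psi(\mathbf n+\mathbf e_k)-\psi(\mathbf n)=H_k-\delta_k\theta_k\sum_lb_{kl}a_l$, we find

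$$
G\,V_\gamma=\sum_k\theta_k\langle z_kH_k^2\rangle_{m-1}-\sum_{k\ne l}\delta_k\theta_k^2b_{kl}\langle a_lz_kH_k\rangle_{m-1}.
$$

For $k\ne l$, applying (5) at node $l$ and then in reverse at node $k$ gives

$$
\theta_k\langle a_lz_kH_k\rangle_{m-1}
=\theta_k\theta_l\big\langle z_lz_k(H_k+\delta_lb_{kl}\theta_l)\big\rangle_{m-2}
=\theta_l\big\langle a_kz_l(H_k+\delta_lb_{kl}\theta_l)\big\rangle_{m-1}.
$$

Multiply by $\delta_k\theta_kb_{kl}$ and sum over $k$ and $l$. The terms containing $H_k$ add up to $\sum_k\delta_k\theta_k\langle a_kH_k^2\rangle_{m-1}$. The remaining terms form the last sum in (8). ∎

The replacement of $z_k$ by $o_k$ in (8) is what keeps the variance small at a bottleneck dominated by class $r$.

## 4. Efficiency

### 4.1 Preliminaries

Call a finite measure $\mu$ on $\Omega$ *log-concave* if it has a positive log-concave density, and write $\mu(f)=\int f\,d\mu$. Such a measure has moments of all orders, and a positive concave function grows at most linearly. Multiplying the density by such a function therefore gives another log-concave measure.

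**Lemma 3.** *If $\mu$ is log-concave and $f$ is positive and concave, then the sequence $\mu(f^j)/j!$, $j\ge0$, is log-concave.*

This is known. The tail $t\mapsto\mu(f>t)$ is log-concave by Prékopa's theorem on marginals [18]. A nonnegative variable $X$ with a log-concave tail has log-concave normalized moments $\mathbb EX^j/j!$ [3, 7].

**Lemma 4.** *If $\mu$ is log-concave and $f,g$ are positive and concave, then $\mu(f^2)\mu(g^2)\le4\mu(fg)^2$.*

On an interval this is a classical converse of the Cauchy–Schwarz inequality [5]. The general case follows from a convexity theorem of Ball [2], and Appendix A gives a direct proof.

The next lemma allows us to apply these inequalities under the weight $o_k$. Define

$$
h_k(\mathbf y)=\Big(\frac1{y_k}+\delta_k\sum_{s\ne r}\frac{N_s\theta_{ks}}{\lambda_s}\Big)^{-1}.
$$

By (4), $\mathbb E[o_k\mid\mathbf y]=y_k/h_k$, whatever the population of class $r$.

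**Lemma 5.** *On $\Omega$, the function $h_k$ is concave and $(y_k/h_k)P$ is log-concave.*

The proof is in Appendix B.

### 4.2 Comparison with maximum likelihood

Define

$$
v_k=\frac1{Q_{kr}}-\frac{\delta_k}{1+Q_k}=\frac{\mathbb Eo_k}{\mathbb Ea_k\,\mathbb Ez_k}>0,\qquad
C_r=2+2\sqrt{1+1/N_r}<5 .
$$

For a contrast $\mathbf c$ with positive and negative parts $c_k^\pm$, let $S_\pm=\sum_kv_k(c_k^\pm)^2$. Let $V(\mathbf c)$ be the asymptotic variance of

$$
\hat\eta(\mathbf c)=\frac1{\sum_ic_i^+}\sum_{k,l}c_k^+c_l^-\log\hat\rho_{kl}. \tag{10}
$$

**Theorem 6.** *In every network of Section 2.1, for every class $r$ and every contrast $\mathbf c$,*

$$
\max(S_+,S_-)\;\le\;V^*(\mathbf c)\;\le\;V(\mathbf c)\;\le\;C_r\,(S_++S_-).
$$

*In particular, $V(\mathbf c)\le2C_rV^*(\mathbf c)<10\,V^*(\mathbf c)$.*

For the single parameter $\log\rho_{kl}$, denote the two variances by $V^*_{kl}$ and $V_{kl}$. The theorem gives

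$$
\max(v_k,v_l)\le V^*_{kl}\le V_{kl}<5(v_k+v_l).
$$

The difficulty of estimating a demand ratio is thus fixed, up to a universal factor, by four mean queue-lengths.

By the delta method, the factor $2C_r$ carries over to any smooth scale-free function of the class-$r$ demands. One linearizes the function at a preliminary estimate built from the $\hat\rho_{kl}$, and applies (10) to its gradient in the logarithms of the demands, which sums to zero. In the setting of [9], where the total demand of each class is known, no preliminary step is needed.

**Corollary 7.** *Suppose that $T_r=\sum_l\theta_{lr}$ is known. For every node $k$, the estimator $\hat\theta_{kr}=T_r/\sum_l\hat\rho_{lk}$ is consistent, and its asymptotic variance is less than ten times that of the MLE of $\theta_{kr}$.*

*Proof.* Let $p_l=\theta_l/T_r$. The gradient of $\log(\theta_k/\sum_l\theta_l)$ in the logarithms of the demands is the contrast with $c_k=1-p_k$ and $c_l=-p_l$ for $l\ne k$. To first order,

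$$\log(\hat\theta_{kr}/\theta_{kr})=\sum_{l\ne k}p_l\log(\hat\rho_{kl}/\rho_{kl}).$$

This is the error of (10) for that contrast, so Theorem 6 applies. ∎

### 4.3 Proof of Theorem 6

#### 4.3.1 Upper bound for the estimator

We show that for every antisymmetric $\gamma$,

$$
V_\gamma\le C_r\sum_kv_k\Gamma_k^2,\qquad\Gamma_k=\sum_l|\gamma_{kl}|. \tag{11}
$$

Nodes with $\Gamma_k=0$ contribute nothing to (8) and are omitted below.

Define a measure on $\Omega$ by $\mu_k(F)=\langle o_kF(\mathbf y)\rangle_{m-1}$. Its density is

$$\frac{y_k}{h_k}\,Pe^{-|\mathbf y|}\,\frac{\lambda^{m-1}}{(m-1)!}.$$

It is log-concave by Lemma 5, and $\mu_k(h_kF)=\langle y_kF\rangle_{m-1}$.

Let $F_k(\mathbf y)=\sum_l|b_{kl}|\theta_ly_l$, a positive affine function. By (3), $|H_k|\le\mathbb E[F_k\mid\mathbf n]$, so Jensen's inequality gives $\langle o_kH_k^2\rangle_{m-1}\le\mu_k(F_k^2)$. By (7), $\theta_k\mu_k(h_kF_k)=G\,\Gamma_k$. Dropping the last sum in (8) and then using Lemma 4, we obtain

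$$
V_\gamma\le\sum_k\Gamma_k^2\,\frac{G\,\mu_k(F_k^2)}{\theta_k\,\mu_k(h_kF_k)^2}\le\sum_k\Gamma_k^2\,\frac{4G}{\theta_k\,\mu_k(h_k^2)}. \tag{12}
$$

It remains to compare the last fraction with $v_k$. Write $\mu=\mu_k$ and $h=h_k$. From (3)–(5),

$$
G\,\mathbb Ea_k=\theta_k\mu(h),\qquad G\,\mathbb Ez_k=\frac{\mu(h\lambda)}m,\qquad G\,\mathbb Eo_k=\frac{\mu(\lambda)}m,
$$

and therefore

$$
v_k=\frac{G\,\mu(\lambda)}{\theta_k\,\mu(h)\,\mu(h\lambda)}. \tag{13}
$$

Apply Lemma 3 to $f=\lambda$ and the density $(y_k/h_k)Pe^{-|\mathbf y|}$, at the indices $m-1$, $m$ and $m+1$. This gives

$$
\mu(1)\,\mu(\lambda^2)\le(1+1/m)\,\mu(\lambda)^2. \tag{14}
$$

The function $2h\,\mu(h)/\mu(h^2)-1$ has squared norm $\mu(1)$ in $L^2(\mu)$. We bound its inner product with $\lambda$ by the Cauchy–Schwarz inequality, as in Buzano's inequality [8], and use (14):

$$
\frac{2\mu(h)\mu(h\lambda)}{\mu(h^2)}\le\mu(\lambda)+\sqrt{\mu(1)\mu(\lambda^2)}\le\frac{C_r}2\,\mu(\lambda).
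$$

By (13), this says that $4G/(\theta_k\mu(h^2))\le C_rv_k$. Substituting in (12) proves (11).

#### 4.3.2 Lower bound for maximum likelihood

Let $\mathbf g\in\mathbb R^M$ be nonnegative and nonzero. We construct an affine statistic $f$ with

$$
f_{kr}=g_k\ \text{ for all }k,\qquad\mathbb Ef^2\le\sum_kg_k^2/v_k. \tag{15}
$$

For $x\ge0$ with $x\max_{i\le K}\theta_i<1$, set

$$
\alpha_k=\frac{g_k}{1-\delta_k\theta_kx},\qquad f=\sum_k\alpha_k(a_k-x\theta_kz_k),\qquad A_x(\mathbf y)=\sum_k\alpha_k\theta_ky_k .
$$

The coefficient of $a_k$ in $f$ is $g_k$. By (3) and (5),

$$
\begin{aligned}
\Big\langle\Big(\sum_k\alpha_ka_k\Big)^2\Big\rangle_m&=\langle A_x^2\rangle_{m-2}+G\sum_k\alpha_k^2Q_{kr},\\
\Big\langle\sum_k\alpha_ka_k\sum_l\alpha_l\theta_lz_l\Big\rangle_m&=\langle A_x^2\rangle_{m-1},\\
\Big\langle\Big(\sum_k\alpha_k\theta_kz_k\Big)^2\Big\rangle_m&=\langle A_x^2\rangle_m-G\sum_k\alpha_k^2\theta_k^2\delta_k(1+Q_k).
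\end{aligned}
$$

Hence

$$
\mathbb Ef^2=\frac{\langle A_x^2\rangle_{m-2}-2x\langle A_x^2\rangle_{m-1}+x^2\langle A_x^2\rangle_m}{G}+\sum_k\alpha_k^2\big(Q_{kr}-\delta_k\theta_k^2x^2(1+Q_k)\big). \tag{16}
$$

We choose $x$ so that the first term is not positive. Let

$$
x^*=\max_{k,l}\frac{\langle y_ky_l\rangle_{m-1}}{\langle y_ky_l\rangle_m}.
$$

We first check that $\theta_ix^*<1$ for every $i\le K$. By (3), $\mathbb E[y_ky_l\mid\mathbf n]$ is positive and nondecreasing in $\mathbf n$. Moreover,

$$w(\mathbf n+\mathbf e_i)=\theta_i\,\frac{n_i+1}{a_i+1}\,w(\mathbf n)\ge\theta_iw(\mathbf n).$$

The map $\mathbf n\mapsto\mathbf n+\mathbf e_i$ is injective and misses the states with $a_i=0$, which exist because $M\ge2$. Summing over states gives $\theta_i\langle y_ky_l\rangle_{m-1}<\langle y_ky_l\rangle_m$, as required.

The coefficients of $A_x$ are therefore nonnegative and continuous on $[0,x^*]$. It follows that $x\mapsto\langle A_x^2\rangle_{m-1}/\langle A_x^2\rangle_m$ maps this interval continuously into itself. Take $x$ to be a fixed point. The numerator in (16) becomes

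$$
\langle A_x^2\rangle_{m-2}-\frac{\langle A_x^2\rangle_{m-1}^2}{\langle A_x^2\rangle_m}\le0 .
$$

For $m=1$ the inequality is trivial. For $m\ge2$ it is Lemma 3, applied to the function $\lambda$ and the density $A_x^2Pe^{-|\mathbf y|}$.

We now bound the remaining sum in (16). For an infinite server, the $k$th term is $g_k^2Q_{kr}=g_k^2/v_k$. For a single-server node put $t=\theta_kx$ and $q=Q_{kr}/(1+Q_k)$, both less than one. The identity

$$q(1-t)^2-(1-q)(q-t^2)=(q-t)^2$$

shows that the $k$th term satisfies

$$
g_k^2(1+Q_k)\frac{q-t^2}{(1-t)^2}\le g_k^2(1+Q_k)\frac q{1-q}=\frac{g_k^2}{v_k}.
$$

This proves (15).

#### 4.3.3 Final inequality

Take $g_k=v_kc_k^+$ in (15). This vector has both positive and zero entries, so $f$ is nonconstant. We have $\sum_kc_kf_{kr}=S_+$ and $\operatorname{Var}f\le S_+$, and (2) gives $V^*(\mathbf c)\ge S_+$. Replacing $\mathbf c$ by $-\mathbf c$ gives $V^*(\mathbf c)\ge S_-$.

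The estimator (10) is $\hat\eta_\gamma$ with

$$\gamma_{kl}=\frac{c_k^+c_l^--c_k^-c_l^+}{\sum_ic_i^+}.$$

This matrix has row sums $c_k$ and $\Gamma_k=|c_k|$. Proposition 2 gives $V^*(\mathbf c)\le V(\mathbf c)$, and (11) gives $V(\mathbf c)\le C_r(S_++S_-)$. ∎

### 4.4 Extensions

#### 4.4.1 Models with a known think time

If node $l$ is an infinite server with known demand, the estimator becomes

$$
\hat\theta_{kr}=\theta_{lr}\,\frac{\overline{n_{kr}}}{\overline{n_{lr}(1+n_k)}},\qquad k\le K,
$$

and the guarantee improves.

**Corollary 8.** *If $k\le K<l$, then*

$$\frac{V_{kl}}{V^*_{kl}}\le1+N_r^{-1/2}+2\min(1,v_l/v_k).$$

*The ratio tends to one along any sequence of networks in which $Q_k$ is bounded and $Q_{lr}\to\infty$.*

*Proof.* We use the first bound in (12), with $\Gamma_k=\Gamma_l=1$. Since $h_l=1$, Lemma 3 bounds the term of node $l$ by $2G/(\theta_l\mu_l(1))=2v_l$. Since $F_k$ is constant, (13) shows that the term of node $k$ equals

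$$v_k\,\frac{\mu_k(1)\,\mu_k(h_k\lambda)}{\mu_k(h_k)\,\mu_k(\lambda)}.$$

Under the normalized measure $\mu_k$, the coefficient of variation of $h_k$ is at most $1$ by Lemma 3. That of $\lambda$ is at most $m^{-1/2}$ by (14). The term is thus at most $(1+m^{-1/2})v_k$. Dividing by $V^*_{kl}\ge\max(v_k,v_l)$ gives the bound. The limit follows from $v_l=1/Q_{lr}$, $N_r\ge Q_{lr}$ and $v_k\ge1/(Q_k(1+Q_k))$. ∎

#### 4.4.2 One estimate for all contrasts of a class

The weights in (10) depend on the contrast. At the price of a larger constant, one vector of estimates serves all contrasts together. Let $\omega_k=v_k^{-1}/\sum_iv_i^{-1}$, and let $\hat\omega_k$ be the same expression computed from sample means. Put

$$\hat\xi_k=\sum_l\hat\omega_l\log\hat\rho_{kl}.$$

**Corollary 9.** *For every contrast $\mathbf c$, the estimator $\sum_kc_k\hat\xi_k$ of $\eta(\mathbf c)$ has asymptotic variance at most $8C_rV^*(\mathbf c)<40\,V^*(\mathbf c)$.*

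*Proof.* Since $\sum_l\hat\omega_l=1$ and $\sum_kc_k=0$, the error is exactly $\sum_{k,l}c_k\hat\omega_l\log(\hat\rho_{kl}/\rho_{kl})$. By Slutsky's theorem its asymptotic variance is $V_\gamma$, with $\gamma_{kl}=c_k\omega_l-c_l\omega_k$. Here $\Gamma_k\le|c_k|+\omega_k\|\mathbf c\|_1$, and by the Cauchy–Schwarz inequality

$$
\sum_kv_k\omega_k^2\|\mathbf c\|_1^2=\frac{\|\mathbf c\|_1^2}{\sum_kv_k^{-1}}\le\sum_kv_kc_k^2 .
$$

Thus (11) and Theorem 6 give $V_\gamma\le4C_r(S_++S_-)\le8C_rV^*(\mathbf c)$. ∎

#### 4.4.3 Finite samples

An asymptotic variance would be of little use if it took effect only at a sample size that grows with the network. The next bound rules this out. An undefined ratio is counted as an error.

**Corollary 10.** *For all $k\ne l$, $L\ge1$ and $\varepsilon>0$,*

$$
\Pr\Big(\Big|\frac{\hat\rho_{kl}}{\rho_{kl}}-1\Big|>\varepsilon\Big)\le\frac{40\,V^*_{kl}}{L\varepsilon^2}+\exp\Big(-\frac L{288+16/Q_{lr}}\Big).
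$$

*Proof.* Let $Z=a_lz_k/\mathbb E[a_lz_k]$ and $\psi=a_kz_l/\mathbb E[a_kz_l]-Z$. Then $\hat\rho_{kl}/\rho_{kl}-1=\bar\psi/\bar Z$. By Chebyshev's inequality and Theorem 6, the first term bounds $\Pr(|\bar\psi|>\varepsilon/2)$. A Chernoff bound, using $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives

$$\Pr(\bar Z\le1/2)\le\exp\big(-L/(8\,\mathbb EZ^2)\big).$$

It suffices to show that $\mathbb EZ^2\le36+2/Q_{lr}$. By (3), $\langle a_l^2z_k^2\rangle_m\le\langle a_l^2y_k^2\rangle_m$. Then (5) and (6) give

$$
\mathbb EZ^2\le\frac{G\,\langle y_k^2y_l^2\rangle_{m-2}}{\langle y_ky_l\rangle_{m-1}^2}+\frac{G\,\langle y_k^2y_l\rangle_{m-1}}{\theta_l\,\langle y_ky_l\rangle_{m-1}^2}.
$$

By Lemma 3, the second term is at most $2G/(\theta_l\langle y_l\rangle_{m-1})=2/Q_{lr}$.

The first term vanishes if $m=1$. Otherwise let $\mu$ be the probability measure on $\Omega$ proportional to $\langle\cdot\rangle_{m-2}$, and let $g=\sqrt{y_ky_l}$, which is concave. By (4), the term is at most $\mu(\lambda^2)\mu(g^4)/\mu(\lambda g^2)^2$. Lemma 4, applied to the measures $g\mu$ and $\lambda\mu$, gives

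$$
\mu(\lambda^2g)\,\mu(g^3)\le4\mu(\lambda g^2)^2,\qquad\mu(\lambda^3)\,\mu(\lambda g^2)\le4\mu(\lambda^2g)^2 .
$$

Eliminating $\mu(\lambda^2g)$ yields $\mu(\lambda g^2)^3\ge\mu(\lambda^3)\mu(g^3)^2/64$. We also have $\mu(\lambda^2)\le\mu(\lambda^3)^{2/3}$, and Lemma 3 gives $\mu(g^4)\le24(\mu(g^3)/6)^{4/3}$. The first term is therefore at most $16\cdot24\cdot6^{-4/3}<36$. ∎

Some dependence on $Q_{lr}$ is unavoidable. With probability at least $1-LQ_{lr}$, no class-$r$ job is ever seen at node $l$.

## 5. Tightness

Two exactly solvable cases indicate how far Theorem 6 could be improved.

*Balanced queues.* In the example of Section 2.3 with equal demands, $\psi=6(n_1-n_2)/(N(N+2))$. Hence $V_{12}=V^*_{12}=12/(N(N+2))$. The estimator is fully efficient on the network where the utilization law loses a factor above $N/6$.

*Unbalanced queues.* Take one class and three single-server nodes with $\theta_1,\theta_2<\theta_3=1$, and let $N\to\infty$. Then $(n_1,n_2)$ converges, with all moments, to a pair of independent geometric variables. Their means are $Q_k=\theta_k/(1-\theta_k)$ and their variances are $1/v_k=Q_k(1+Q_k)$. In the limit $V^*_{12}=v_1+v_2$. With $d_k=n_k-Q_k$,

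$$
\psi=v_1d_1-v_2d_2+(Q_2-Q_1)v_1v_2\,d_1d_2 .
$$

The three terms are orthogonal, so

$$
\frac{V_{12}}{V^*_{12}}\longrightarrow1+\frac{(Q_2-Q_1)^2}{Q_1(1+Q_1)+Q_2(1+Q_2)} .
$$

This tends to $2$ as $\theta_2\to1$. The supremum of $V_{kl}/V^*_{kl}$ over all networks therefore lies between $2$ and $4+4\sqrt2\approx9.66$. We have not determined its exact value.

## 6. Conclusion

In closed product-form networks of single-server and infinite server nodes, a ratio of two sample means estimates any demand ratio within a class. Under independent equilibrium sampling, exact maximum likelihood improves on its asymptotic variance by less than a factor of ten, however large the network. Open questions include the exact worst-case factor, and similar guarantees for parameters that combine several classes, for correlated samples and for multi-server nodes.

## Appendix A. Reverse Cauchy–Schwarz inequality

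We prove Lemma 4 by the change of variables customary for inequalities of Busemann type. For $s,t\ge0$ let $U(s,t)=\mu(f>s,\ g>t)$. The set $\{(\mathbf y,s,t):f(\mathbf y)>s,\ g(\mathbf y)>t\}$ is convex, so $U$ is log-concave by Prékopa's theorem [18]. By Fubini's theorem,

$$
\mu(fg)=\iint U\,ds\,dt,\qquad
A:=\int_0^\infty sU(s,0)\,ds=\frac{\mu(f^2)}2,\qquad
B:=\int_0^\infty tU(0,t)\,dt=\frac{\mu(g^2)}2 .
$$

For $u\in(0,1)$ define $s(u)$ and $t(u)$ by

$$\int_0^{s(u)}xU(x,0)\,dx=Au,\qquad\int_0^{t(u)}xU(0,x)\,dx=Bu .$$

A log-concave function is positive and continuous in the interior of its support. Hence $s$ and $t$ are strictly increasing and continuously differentiable, with $sU(s,0)s'=A$ and $tU(0,t)t'=B$.

Consider the map $(u,p)\mapsto(ps(u),(1-p)t(u))$ on $(0,1)^2$. It is injective, because an image point $(x_1,x_2)$ determines $u$ through $x_1/s(u)+x_2/t(u)=1$. Its Jacobian has absolute value

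$$ps't+(1-p)st'\ge(s't)^p(st')^{1-p}.$$

By log-concavity, $U(ps,(1-p)t)\ge U(s,0)^pU(0,t)^{1-p}$. Therefore

$$
\mu(fg)\ge\int_0^1\!\!\int_0^1\Big(\frac{At}s\Big)^p\Big(\frac{Bs}t\Big)^{1-p}dp\,du\ge\sqrt{AB},
$$

where the last step is Jensen's inequality in $p$. Squaring gives the lemma. ∎

## Appendix B. Log-concavity under the weight $o_k$

We prove Lemma 5. For $k>K$ we have $h_k=y_k=1$, and $P$ is a product of positive affine functions, so both claims hold.

Let $k\le K$ and $d=1+N-N_r$. Form a list $\ell=(\ell_1,\dots,\ell_d)$ of positive affine functions, consisting of $y_k$ and of $N_s$ copies of $\lambda_s/\theta_{ks}$ for each $s\ne r$. Let $\sigma_j$ be the $j$th elementary symmetric polynomial in $d$ variables, with $\sigma_0=1$. Since $1/h_k=\sum_i1/\ell_i$ and $y_kP$ is a constant multiple of $\sigma_d(\ell)$,

$$
h_k=\frac{\sigma_d(\ell)}{\sigma_{d-1}(\ell)},\qquad
\frac{y_k}{h_k}\,P\ \propto\ \sigma_{d-1}(\ell)=\prod_{j=1}^{d-1}\frac{\sigma_j(\ell)}{\sigma_{j-1}(\ell)} .
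$$

By the Marcus–Lopes inequality [14], each ratio $\sigma_j/\sigma_{j-1}$, $1\le j\le d$, is concave on the positive orthant. Hence $h_k$ is concave. The second function is a product of positive concave functions, and so it is log-concave. ∎
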